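\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\nr}[1]{\lVert#1\rVert_{2\to\infty}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}

\title{Pure Privacy and Sharp Rates for PCA via Matrix Coherence}
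\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately one can release the span of the top $r$ singular vectors of an $n\times n$ matrix whose entries are private. For spectral gap $\gamma$ and rank-$r$ coherence $\mu_r$, d'Orsi and Novikov obtained error $O(\sqrt{(r\mu_r+\log(1/\delta))\log(1/\delta)}/(\eps\gamma))$ under $(\eps,\delta)$-differential privacy. We give a polynomial-time algorithm with error
\[
O\Big(\frac{\sqrt{r\mu_r\cdot\min\{\log(en/(r\mu_r)),\ \log(1/\delta)\}}}{\eps\gamma}\Big).
\]
This is never worse, and it holds for $\delta=0$. In particular, \emph{pure} privacy is possible with the accuracy previously known only for $\delta\ge1/\mathrm{poly}(n)$.

If $\eps\gamma\gtrsim\sqrt{r\mu_r}\log^{3/2}n$, we show that $r$ can be added to the terms in the minimum, so that for constant rank no logarithm remains. A matching lower bound shows that the resulting rate is minimax optimal up to a constant factor.
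\end{abstract}

\section{Introduction}

Given $M\in\R^{n\times m}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we want to publish the projector $P=UU^\top$ onto its $r$ leading left singular vectors. The output must be $(\eps,\delta)$-differentially private (DP), where $M$ and $M'$ are adjacent if $\sum_{ij}|M_{ij}-M'_{ij}|\le1$. This includes the standard case in which one entry changes by at most $1$. The error of a rank-$r$ projector $\hat P$ is $\norm{\hat P-P}=\norm{(I-\hat P)U}$.

For a square matrix, adding Laplace noise to every entry gives error $O(\sqrt n/(\eps\gamma))$, where $\gamma=\gamma(M)=\sigma_r-\sigma_{r+1}$. Analyses of the noisy power method \cite{HR13,HP14} showed that the factor $\sqrt n$ can be avoided when all singular vectors are spread out. d'Orsi and Novikov \cite{dN25} showed that only the leading ones matter.

\begin{definition}[Coherence]
Let $P$ and $Q$ be the projectors onto the $r$ leading left and right singular vectors of $M$. Set
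\[
\mu_r(M)=\max\{\tfrac nr\norm P_{\max},\tfrac mr\norm Q_{\max}\},\qquad
\nu(M)=n\max\{\norm P_{\max},\norm Q_{\max}\}.
\]
\end{definition}

We have $r\le\nu\le n$. Moreover, $\nu=r\mu_r$ if $n=m$, and $\nu\le r\mu_r$ if $n\le m$.

\begin{theorem}[\cite{dN25}]\label{thm:old}
Let $n\le m$.\footnote{The statement in \cite{dN25} does not restrict the shape, but tall matrices need a different bound. A column $M\in\{\pm1\}^n$ has $\mu_1=1$ and $\gamma=\sqrt n$, yet a good estimate of $P$ reveals most of its entries up to a global sign. The parameter $\nu$ lets us treat all shapes together.} There is an efficient $(\eps,\delta)$-DP algorithm whose error is, with probability $0.99$,
\[
O\Big(\frac{\sqrt{r\mu_r+\log(1/\delta)}\cdot\sqrt{\log(1/\delta)}}{\eps\gamma}\Big).
\]
\end{theorem}

To our knowledge this is still the best bound for the problem. Later coherence-based algorithms \cite{NEN26,LNEN26} protect rows of bounded norm, which is a different model, and also need $\delta>0$. Chen, Sridharan and Steurer \cite{CSS26} give efficient algorithms with $\delta=0$ for several related problems, including block models and Max-Cut.

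Theorem~\ref{thm:old} raises two questions. First, it gives nothing for $\delta=0$. Generic conversions to pure privacy \cite{LWMW25} do not help, since they take $\delta$ exponentially small in the dimension. Is there a pure guarantee in terms of the gap and the rank-$r$ coherence? Second, the lower bound of Hardt and Roth \cite{HR13} explains the square root of the coherence, but not the logarithms. What is the exact rate?

\subsection{Main result}

Throughout, $0<\eps\le1$ and $0\le\delta\le1/2$. Our algorithms are private on all inputs and are not given $\gamma$ or $\nu$.

\begin{theorem}[Private singular subspace estimation]\label{thm:main}
There is an efficient $(\eps,\delta)$-DP algorithm that, given $M\in\R^{n\times m}$ and $r$, returns a rank-$r$ projector $\hat P$ such that, with probability $0.99$,
\[
\norm{\hat P-P}\le O\Bigg(\frac{\sqrt{\nu}}{\eps\gamma}\cdot\sqrt{\min\Big\{\log\frac{e(n+m)}{\nu},\ \log\frac1\delta\Big\}}\Bigg).
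\]
\end{theorem}

This improves Theorem~\ref{thm:old} in two ways. The additive $\log(1/\delta)$ is gone. More importantly, the error stays bounded as $\delta\to0$: our bound at $\delta=0$ is at least as good as that of Theorem~\ref{thm:old} at $\delta=1/(n+m)$. As in \cite{dN25}, there is no dependence on $\sigma_1/\gamma$, on $\sigma_r/\gamma$, or on the trailing singular vectors. Hence the guarantee of \cite{dN25} for the single-spike Wishart model holds under pure privacy as well.

Theorem~\ref{thm:old} also holds for a broader adjacency relation, which our theorems do not cover. For that relation no comparable pure guarantee exists (Remark~\ref{rem:adj}).

\subsection{Small rank and the minimax rate}

For small $r$ we can remove the last logarithm, if the gap exceeds $\sqrt\nu/\eps$ by a polylogarithmic factor.

\begin{theorem}[Small rank]\label{thm:small}
Let $m\le n$ and $n\ge2$. There is an efficient $(\eps,0)$-DP algorithm whose error is $O(\sqrt{r\nu}/(\eps\gamma))$ with probability $0.99$ whenever $\eps\gamma\ge C\sqrt\nu\log^{3/2}n$, for an absolute constant $C$.
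\end{theorem}

For a square matrix with $r,\mu_r=O(1)$, this gives error $O(1/(\eps\gamma))$ with $\delta=0$. Theorem~\ref{thm:old} gives $O(\log n/(\eps\gamma))$ with $\delta=1/n$. The next theorem shows that all three of our bounds are needed.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le1/64$, $0\le\delta\le\eps^2$, $\gamma>0$ and $8r\le\nu\le n/2$. Define
\[
\eta^*=\min\Big\{1,\ \frac{\sqrt{\nu\cdot\min\{r,\ \log(n/\nu),\ \log(1/\delta)\}}}{\eps\gamma}\Big\}.
\]
For every $(\eps,\delta)$-DP algorithm there is $M\in\R^{n\times n}$ with $\gamma(M)\ge\gamma$ and $\nu(M)\le\nu$ on which the error is $\Omega(\eta^*)$ with probability greater than $0.01$. This holds even if privacy is required only for changes of one entry by at most $1$.
\end{theorem}

Our upper bounds increase with $\nu$ and decrease with $\gamma$, so we obtain the following.

\begin{corollary}\label{cor:minimax}
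In the setting of Theorem~\ref{thm:lower}, suppose that $r\ge\min\{\log(n/\nu),\log(1/\delta)\}$ or that $\eps\gamma\ge C\sqrt\nu\log^{3/2}n$. Then the minimax error is $\Theta(\eta^*)$, and an efficient algorithm attains it.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:future} lists what remains open. Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main}, \ref{sec:small} and~\ref{sec:lower} prove Theorems~\ref{thm:main}, \ref{thm:small} and~\ref{thm:lower}. Appendix~\ref{app:proofs} contains one deferred proof and the running time analysis. Appendix~\ref{app:background} states the known results that we use.

\section{Techniques}\label{sec:tech}

In this overview $M$ is symmetric and $\tau\approx\nu/n$. The key observation of \cite{dN25} is that $P$ has \emph{local} sensitivity $O(\sqrt\tau/\gamma)$ in Frobenius norm. Their algorithm needs $\delta>0$ twice: to test that this bound applies, and to add Gaussian noise.

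\paragraph{Extending the projector.}
We replace $P$ by the solution of a convex program over the Fantope \cite{VCLR13}, with the diagonal capped at $\tau$. The program has two regularizers. One is the squared Frobenius norm, used to bound sensitivity in \cite{CCd23}. The other is a log-determinant, used for private cut release in \cite{EKKL20}. We shift and scale the latter so that it causes no bias. The solution then equals $P$ on good inputs, and has \emph{global} sensitivity $O(\sqrt\tau/\gamma)$.

\paragraph{Pure privacy from curvature.}
Suppose that the log-likelihood of a mechanism has second derivative at least $-\kappa$ in each input entry. Add to each entry a random multiple of $t$ that is nonzero with probability about $\rho$. A step of length $t$ now changes the likelihood by a factor of at most $1/\rho$. By convexity, a step of length $1$ has privacy loss at most $\log(1/\rho)/t+\kappa t/2$. For linear queries, the resulting square root of a logarithm is familiar from \cite{HT10}. Input smoothing has also been used for pure query release by Zou \cite{Zou26}.

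Adding Gaussian noise to a nonlinear statistic does not give such a curvature bound. However, our statistic is the gradient of a convex function $\psi$, and we sample from a Gibbs distribution built from $\psi$. Its unnormalized log-density is convex in the input, and the Poincar\'e inequality controls the normalization. This is related to exponential mechanisms whose scores come from convex relaxations \cite{HKM22,CSS26}, and to the use of strong log-concavity for privacy in \cite{GLL22}.

\paragraph{Accuracy.}
Without the diagonal caps, the Gibbs distribution is easy to analyze. With them it is not, because a typical sample may make many caps active. We show that the caps cost only a factor $e^{O(n)}$ in the partition function. Concentration of the spectral norm absorbs this factor.

\paragraph{Small rank.}
We first compute estimates $\hat U,\hat V$ that are accurate in every row. We then release $M\hat V$ and $M^\top\hat U$ with $r$-dimensional noise, which costs $\sqrt r$ and no logarithm. For the remaining part of $M$, the relevant coherence is smaller by a factor $\log n$. This pays for the logarithm in one more run of the main algorithm.

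\section{Future work}\label{sec:future}

Corollary~\ref{cor:minimax} leaves one window open: $r<\min\{\log(n/\nu),\log(1/\delta)\}$ together with $\eps\gamma<C\sqrt\nu\log^{3/2}n$. There our bounds can differ by a factor of up to $O(\sqrt{\log(n)/r})$. Our algorithms are also much slower than that of \cite{dN25}, and we do not know whether a few singular value decompositions suffice under pure privacy.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the spectral norm, $\norm\cdot_1$ for the sum of the absolute entries, $\norm\cdot_{\max}$ for the largest absolute entry, and $\nr\cdot$ for the largest Euclidean norm of a row. We often use $\nr{AB}\le\nr A\norm B$. The space $\Sym_k$ of symmetric matrices carries the Frobenius inner product. For symmetric $B$, $\Pi(B)$ is the projector onto eigenvectors of its $r$ largest eigenvalues. For a projector $P$ we write $P^\perp=I-P$. We set $\sigma_i=0$ for $i>\min\{n,m\}$.

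Let $d=n+m$, and put
\[
\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\in\Sym_d,\qquad P_0=P\oplus Q .
\]
If $\gamma>0$, then $P_0$ is the spectral projector of $\bar M$ for the eigenvalues $\pm\sigma_1,\dots,\pm\sigma_r$, and $\nu=n\nr{P_0}^2$. We write $X_{11}$ for the top left $n\times n$ block of $X\in\Sym_d$, so that $\Pi(\bar M)_{11}=P/2$. We embed $\Sym_n$ in $\Sym_d$ as this block.

The letters $c$ and $C$ denote small and large positive constants, which may change between occurrences. An event is \emph{likely} if its probability can be made larger than any prescribed constant below $1$ by adjusting these constants. We only intersect a bounded number of likely events. We also compose a bounded number of private steps, so it suffices to prove privacy with $O(\eps)$ in place of $\eps$.

As in \cite{dN25}, we assume exact real arithmetic, singular value decompositions and one-dimensional sampling. \emph{Efficient} means expected time polynomial in $d$, $\log(1/\eps)$ and $\log(2+\norm M)$. The errors from approximate optimization and high-dimensional sampling are handled in Appendix~\ref{app:time}.

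\section{Purely private subspace estimation}\label{sec:main}

\subsection{Gap and coherence estimation}

Following \cite{dN25}, we add noise to the logarithm of the coherence. We first damp it, so that its sensitivity is bounded on every input.

\begin{algorithm}[\textsc{Parameters}]\label{alg:param}\leavevmode
\begin{enumerate}
\item Let $\hat\gamma=\gamma(M)+\Lap(2/\eps)$ and $\Gamma=\eps\hat\gamma$. If $\Gamma<e$, return $\bot$.
\item Let $w(M)$ be $4\gamma(M)/\hat\gamma-1$ clipped to $[0,1]$. Let $h(M)=w(M)\min\{\log\nu(M),2\log\Gamma\}$, with $h=0$ where $w=0$.
\item Let $\hat\nu$ be $2\exp\big(h(M)+\Lap(24\log(\Gamma)/\Gamma)\big)$ clipped to $[1,4n]$.
\item Return $g=\hat\gamma/512$ and $\tau=16\hat\nu/n$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:param}
Algorithm~\ref{alg:param} is $(2\eps,0)$-DP. If $\eps\gamma\ge C\sqrt\nu$, it is likely that
\begin{equation}\label{eq:param}
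256g\le\gamma\le1024g,\qquad 16\nu\le n\tau\le64\nu .
\end{equation}
\end{lemma}

\begin{proof}
By Weyl's inequality, $\gamma$ is $2$-Lipschitz for $\norm\cdot_1$. So step 1 is $(\eps,0)$-DP, and for fixed $\hat\gamma$ the function $w$ is $8/\hat\gamma$-Lipschitz.

Both $\norm{EQ}$ and $\norm{E^\top P}$ are at most $\norm E_1\nr{P_0}$. For small $E$, Fact~\ref{fact:pert}(a) therefore gives
\[
\big|\sqrt{\nu(M+E)}-\sqrt{\nu(M)}\big|\le\sqrt{\nu(M)}\,\frac{\norm E_1}{\gamma(M)-\norm E_1}.
\]
Thus $\log\nu$ has local Lipschitz constant at most $2/\gamma(M)\le8/\hat\gamma$ on the open set $\{w>0\}$. The function $h$ is continuous and vanishes outside this set. So it is globally Lipschitz with constant $(8+16\log\Gamma)/\hat\gamma\le24\log(\Gamma)/\hat\gamma$, and step 3 is $(\eps,0)$-DP.

If $\eps\gamma\ge C\sqrt\nu$, it is likely that $\gamma/2\le\hat\gamma\le2\gamma$. Then $w(M)=1$ and $\nu\le\Gamma^2$, so $h(M)=\log\nu$. Since $\Gamma$ is large, it is likely that the second noise is at most $\log2$ in absolute value.
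\end{proof}

\subsection{A stable extension of the projector}

Fix $\tau>0$ and orthogonal projectors $T_1$ on $\R^n$ and $T_2$ on $\R^m$, and let $T=T_1\oplus T_2$. Theorem~\ref{thm:main} only needs $T=I$. Define
\begin{gather*}
\mathcal F=\{X\in\Sym_d:0\preceq X\preceq I,\ \Tr X\le r\},\qquad
\mathcal K=\{X\in\mathcal F:(TXT)_{ii}\le\tau\text{ for all }i\},\\
R(X)=\nf X^2-\tau\log\det(I+X/\tau),\qquad
\psi(B)=\max_{X\in\mathcal K}\ \ip{B,X}-R(X).
\end{gather*}
Let $X(B)$ be the maximizer. Define $\psi^\circ$ and $X^\circ$ in the same way, with $\mathcal F$ in place of $\mathcal K$. Since $R$ is $2$-strongly convex, $\psi$ and $\psi^\circ$ are convex and differentiable, and their gradients $X$ and $X^\circ$ are $\frac12$-Lipschitz.

\begin{lemma}\label{lem:program}
Let $B,E\in\Sym_d$, $F=TET$ and $\Delta=X(B+F)-X(B)$.
\begin{enumerate}
\item[(a)] $\nf\Delta\le\sqrt{\tau/2}\,\norm E_1$ and $\ip{F,\Delta}\le4\tau\norm E_1^2$.
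\item[(b)] If $\lambda_r(B)\ge\max\{\lambda_{r+1}(B),0\}+3$, then $X^\circ(B)=\Pi(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a=\norm{T\Delta T}_{\max}$. For $X\in\mathcal K$ let $\Sigma=X+\tau I$. Then $(T\Sigma T)_{ii}\le2\tau$, so Cauchy--Schwarz gives $a\le2\tau\nf{\Sigma^{-1/2}\Delta\Sigma^{-1/2}}$. Hence
\[
\nabla^2R(X)[\Delta,\Delta]=2\nf\Delta^2+\tau\nf{\Sigma^{-1/2}\Delta\Sigma^{-1/2}}^2\ge2\nf\Delta^2+\frac{a^2}{4\tau}.
\]
Integrate along the segment between the two maximizers and add their optimality conditions:
\[
2\nf\Delta^2+\frac{a^2}{4\tau}\le\ip{\nabla R(X(B+F))-\nabla R(X(B)),\Delta}\le\ip{F,\Delta}\le a\norm E_1 .
\]
Thus $a\le4\tau\norm E_1$ and $2\nf\Delta^2\le a\norm E_1-a^2/(4\tau)\le\tau\norm E_1^2$.

(b) Let $\Pi=\Pi(B)$. We have $\nabla R(\Pi)=(2-\frac\tau{1+\tau})\Pi-\Pi^\perp$. The eigenvalues of $B-\nabla R(\Pi)$ are at least $\lambda_r-2\ge0$ on the range of $\Pi$, and at most $\lambda_{r+1}+1\le\lambda_r-2$ on its kernel. So $\Pi$ maximizes $\ip{B-\nabla R(\Pi),\cdot}$ over $\mathcal F$, which is the optimality condition.
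\end{proof}

\subsection{From curvature to pure privacy}

Let $\mathcal G_\rho$ be the distribution on $\mathbb Z$ whose mass at $k$ is proportional to $\rho^{|k|}$, where $0<\rho<1$.

\begin{lemma}\label{lem:pure}
Let $(q_x)_{x\in\R^k}$ be positive probability densities. Suppose that $u\mapsto\log q_{x+ue_i}(y)+\kappa u^2/2$ is convex for all $x,y,i$, where $\kappa\ge0$. Let $N$ have independent $\mathcal G_\rho$ entries, let $t>0$, and put $p_x=\E\,q_{x+tN}$. Then for all $x,x',y$,
\[
p_{x'}(y)\le p_x(y)\exp\Big(\Big(\frac{\log(1/\rho)}t+\frac{\kappa t}2\Big)\norm{x-x'}_1\Big).
\]
\end{lemma}

\begin{proof}
Shifting $N_i$ by one shows that $p_{x\pm te_i}\le p_x/\rho$. By H\"older's inequality, a mixture of log-convex functions is log-convex. So $u\mapsto p_{x+ue_i}(y)e^{\kappa u^2/2}$ is log-convex, and for $0\le u\le t$,
\[
p_{x\pm ue_i}(y)\le p_x(y)^{1-u/t}\big(p_{x\pm te_i}(y)\,e^{\kappa t^2/2}\big)^{u/t}\le p_x(y)\big(e^{\kappa t^2/2}/\rho\big)^{u/t}.
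\]
Now move from $x$ to $x'$ one coordinate at a time, in steps of length at most $t$.
\end{proof}

For $A\in\Sym_d$ and $s>0$, define a probability density on $\Sym_n$ by
\[
q_A(Y)\propto\exp\Big(\frac{\psi(A+Y)-\nf Y^2/2}{s^2}\Big).
\]
Define $q_A^\circ$ in the same way from $\psi^\circ$. Since $\nabla\psi$ and $\nabla\psi^\circ$ are $\frac12$-Lipschitz, both densities satisfy the hypothesis of Fact~\ref{fact:lc}.

\begin{lemma}[Curvature]\label{lem:curv}
Let $F=TET$ with $E\in\Sym_d$, and let $\kappa=5\tau\norm E_1^2/s^2$. Then $u\mapsto\log q_{A+uF}(Y)+\kappa u^2/2$ is convex for all $A$ and $Y$.
\end{lemma}

\begin{proof}
Let $\phi(u)$ be the logarithm of the normalizing integral of $q_{A+uF}$. Since $\psi$ is convex, it suffices to show that $\phi'(u)-\kappa u$ is nonincreasing. Write $\E_u$ for expectation under $q_{A+uF}$, and let $h_u(Y)=\ip{F,X(A+uF+Y)}$. This function is bounded, and $\phi'(u)=s^{-2}\E_uh_u$ is continuous.

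We first bound the Lipschitz constant of $h_u$. For $B,Z\in\Sym_d$,
\[
\big[\psi(B+Z+vF)-\psi(B+Z)\big]-\big[\psi(B+vF)-\psi(B)\big]=\int_0^1\ip{X(B+\theta Z+vF)-X(B+\theta Z),Z}\,d\theta .
\]
By Lemma~\ref{lem:program}(a), this is at most $|v|\sqrt{\tau/2}\norm E_1\nf Z$ in absolute value. Dividing by $v$ and letting $v\to0$ shows that $h_u$ is $\sqrt{\tau/2}\norm E_1$-Lipschitz. Fact~\ref{fact:lc} then gives $\Var_u(h_u)\le s^2\tau\norm E_1^2$.

For $v>0$, Lemma~\ref{lem:program}(a) also gives $h_{u+v}-h_u\le4v\tau\norm E_1^2$. Hence, as $v\downarrow0$,
\begin{align*}
s^2\big(\phi'(u+v)-\phi'(u)\big)&=\E_{u+v}(h_{u+v}-h_u)+(\E_{u+v}h_u-\E_uh_u)\\
&\le4v\tau\norm E_1^2+vs^{-2}\Var_u(h_u)+o(v).
\end{align*}
So the upper right derivative of the continuous function $\phi'$ is at most $\kappa$ everywhere.
\end{proof}

\subsection{Projector estimation}

The next lemma shows that a sample from $q_A$ is accurate. We prove it in Appendix~\ref{app:gibbs}.

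\begin{lemma}[Accuracy of the sample]\label{lem:gibbs}
Let $A=\bar M$, where $\gamma(M)\ge64$ and $\nr{TP_0}\le\sqrt\tau/2$. Suppose that $s\sqrt n\le c$ and $s\sqrt r\le c\sqrt\tau$. Let $Y\sim q_A$ and $\hat P=\Pi(Y)\in\Sym_n$. There is a likely event $\mathcal E$ on which $\norm{\hat P-P}\le Cs\sqrt n$.

If also $s\sqrt{\log d}\le c\sqrt\tau$, then for every fixed $K\in\R^{d\times n}$,
\[
\E\big[1_{\mathcal E}\nr{KP^\perp\hat P}\big]\le C\norm K\,s\sqrt{r+\log d}.
\]
\end{lemma}

\begin{algorithm}[\textsc{PureProjector}]\label{alg:pure}
The private input is $M$. The public parameters are $\eps,r,g,\tau,T_1,T_2$ and $M_0\in\R^{n\times m}$. By default $T=I$ and $M_0=0$.
\begin{enumerate}
\item Set $L=\log(e+\frac d{n\tau})$, $\rho=e^{-8L}$, $t=16L/\eps$ and $s=\sqrt{320\tau L}/(\eps g)$.
\item Draw $N\in\mathbb Z^{n\times m}$ with independent $\mathcal G_\rho$ entries. Let $M'=M_0+T_1(M+tN)T_2$.
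\item Draw $Y\sim q_{\bar M'/g}$ and return $\hat P=\Pi(Y)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:core}
Algorithm~\ref{alg:pure} is $(\eps,0)$-DP. Let $\tilde M=M_0+T_1MT_2$, with projectors $\tilde P$ and $\tilde P_0$. Suppose that $\tau\le64$ and
\[
\gamma(\tilde M)\ge128g,\qquad\nr{T\tilde P_0}\le\sqrt\tau/4,\qquad\eps g\ge C\sqrt{L(n\tau+r)} .
\]
Then $\norm{\hat P-\tilde P}\le C\sqrt{n\tau L}/(\eps g)$ on a likely event $\mathcal E$.

If also $\eps g\ge C\sqrt{L\log d}$, then for every fixed $K\in\R^{d\times n}$,
\[
\E\big[1_{\mathcal E}\nr{K\tilde P^\perp\hat P}\big]\le C\norm K\frac{\sqrt\tau}{\eps g}\Big(\sqrt{n\tau}+\sqrt{L(r+\log d)}\Big).
\]
\end{lemma}

\begin{proof}
Changing one entry of $M$ by $u$ changes $\bar M'/g$ by $uTET$, where $\norm E_1=2/g$. By Lemma~\ref{lem:curv}, Lemma~\ref{lem:pure} applies with $\kappa=20\tau/(gs)^2=\eps/t$. The privacy loss is at most $8L/t+\kappa t/2=\eps$.

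The second and fourth moments of $N_{ij}$ are $O(\rho)$. So Fact~\ref{fact:matrix}(c) gives $\E\norm N\le C\sqrt d\,\rho^{1/4}=C\sqrt d\,e^{-2L}$. Since $Le^{-2L}\le e^{-L}\le n\tau/d$, it is likely that
\[
\norm{M'-\tilde M}\le t\norm N\le C\sqrt\tau\cdot\sqrt{n\tau}/\eps\le\sqrt\tau\,g\le8g .
\]
Fix such an $N$, and let $P',P_0'$ be the projectors of $M'$. Then $\gamma(M')\ge64g$, and Fact~\ref{fact:pert}(a) gives
\[
\norm{P'_0-\tilde P_0}\le\min\Big\{\frac{\sqrt\tau}4,\ \frac{C\sqrt\tau\sqrt{n\tau}}{\eps g}\Big\}.
\]
In particular $\nr{TP_0'}\le\sqrt\tau/2$. The lower bounds on $\eps g$ give the conditions on $s$ in Lemma~\ref{lem:gibbs}. Apply that lemma to $M'/g$, and use the last display to replace $P'$ by $\tilde P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:param}. If it returns $\bot$, output a fixed projector. Otherwise let $T=I$ and $L=\log(e+d/(n\tau))$.
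\begin{itemize}
\item If $L\le\log(1/\delta)$, which includes $\delta=0$, run Algorithm~\ref{alg:pure}.
\item Otherwise return $\Pi(X(\bar M/g)_{11}+s'G)$, where $G$ is standard Gaussian in $\Sym_n$ and $s'=C\sqrt{\tau\log(1/\delta)}/(\eps g)$.
\end{itemize}
The first branch is private by Lemma~\ref{lem:core}. In the second, $X(\bar M/g)$ has global sensitivity $\sqrt{2\tau}/g$ by Lemma~\ref{lem:program}(a), so the Gaussian mechanism is $(\eps,\delta)$-DP.

The error never exceeds $1$. So we may assume that the expression inside the $O(\cdot)$ of the theorem is less than a small constant. Then \eqref{eq:param} is likely. It implies $\tau\le64$, $\nr{P_0}\le\sqrt\tau/4$ and $L=O(\log(ed/\nu))$. In the first branch, Lemma~\ref{lem:core} gives the bound. In the second, $\Pi(\bar M)\preceq P_0$ shows that $\Pi(\bar M)\in\mathcal K$. So $X(\bar M/g)_{11}=P/2$ by Lemma~\ref{lem:program}(b). It is likely that $\norm G\le C\sqrt n$, and then Fact~\ref{fact:pert}(b) bounds the error by $Cs'\sqrt n$.
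\end{proof}

\section{Removing the logarithm for small rank}\label{sec:small}

In this section we prove Theorem~\ref{thm:small}. Adding zero columns does not change $P$, $\gamma$ or $\nu$, so let $m=n$. Put $\ell=\log(ed)$. If $r\ge\ell$, Theorem~\ref{thm:main} already gives the result. For $r<\ell$ we use the following algorithm.

\begin{algorithm}[\textsc{RefinedProjector}]\label{alg:small}\leavevmode
\begin{enumerate}
\item Get $g,\tau$ from Algorithm~\ref{alg:param}. On $\bot$, output a fixed projector.
\item Run Algorithm~\ref{alg:pure} on $M$ and on $M^\top$. Write the outputs as $\hat P=\hat U\hat U^\top$ and $\hat Q=\hat V\hat V^\top$ with $\hat U,\hat V\in\R^{n\times r}$. Let $\hat P_0=\hat P\oplus\hat Q$ and $b=\nr{\hat P_0}/\eps$.
\item Release $Z_1=M\hat V+B_1$ and $Z_2=M^\top\hat U+B_2$. The rows of $B_1$ and $B_2$ are independent, with density proportional to $e^{-\norm z/b}$ on $\R^r$.
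\item Let $T_1=\hat P^\perp$, $T_2=\hat Q^\perp$ and $M_0=Z_1\hat V^\top+\hat UZ_2^\top T_2$. Return the output of Algorithm~\ref{alg:pure} on $M$ with these parameters, the same $g$, and $\tau/\ell$ in place of $\tau$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If $\norm E_1\le1$, the row norms of $E\hat V$ sum to at most $\nr{\hat V}\le\eps b$. The same holds for $E^\top\hat U$. So step 3 is $(2\eps,0)$-DP. The parameters of step 4 depend only on earlier outputs, so the algorithm is private by composition.

Put $\alpha=\sqrt\nu/(\eps\gamma)\le c\ell^{-3/2}$, and note that $1/(\eps\gamma)\le\alpha$. Condition on \eqref{eq:param}. In all three calls to Algorithm~\ref{alg:pure} we have $L\le C\ell$, so the lower bounds on $\eps g$ in Lemma~\ref{lem:core} hold.

Let $K_u$ be as in Fact~\ref{fact:pert}(c), with $\lambda=\sigma_{r+1}+\gamma/2$. For a matrix $Z$ with $d$ rows, define
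\[
\mathcal J(Z)=\gamma\int_0^\infty\nr{K_uZ}\,du .
\]
The matrices $K_u=K_uP_0^\perp$ are deterministic, and $\gamma\int_0^\infty\norm{K_u}\,du\le2$.

\emph{The first estimates.} Apply Lemma~\ref{lem:core} to both calls in step 2. It gives a likely event $\mathcal E$ such that $\E[1_{\mathcal E}\nr{KP_0^\perp\hat P_0}]\le C\norm K\sqrt\tau\,\alpha\ell$ for every fixed $K\in\R^{d\times d}$. By Fubini's theorem and Markov's inequality, it is likely that
\begin{equation}\label{eq:first}
\norm{\hat P_0-P_0}\le C\alpha\sqrt\ell,\qquad\nr{P_0^\perp\hat P_0}+\mathcal J(\hat P_0)\le C\sqrt\tau\,\alpha\ell .
\end{equation}
Fix such an outcome. Then $\eps b\le\nr{P_0}+\nr{P_0^\perp\hat P_0}\le\sqrt\tau$.

\emph{The noise.} Each $B_j$ is distributed as $bDG$, where $G\in\R^{n\times r}$ is standard Gaussian and $D$ is an independent diagonal matrix with independent $D_{ii}^2\sim\chi^2_{r+1}$. This follows from the identity
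\[
\int_0^\infty\xi^{-1/2}e^{-\xi/2-\norm z^2/(2\xi)}\,d\xi=\sqrt{2\pi}\,e^{-\norm z}.
\]
We have $\E\nf D\le\sqrt{n(r+1)}$, and $\E\norm D\le C\sqrt\ell$ by Fact~\ref{fact:matrix}(a). Conditioning on $D$ and using Fact~\ref{fact:matrix}(a,b) gives $\E\norm{B_j}\le Cb\sqrt{nr}$ and $\E\nr{KB_j}\le Cb\ell\norm K$ for $K\in\R^{d\times n}$. So for $B=B_1\oplus B_2$ it is likely that
\begin{equation}\label{eq:noise}
\norm B\le C\gamma\alpha\sqrt r,\qquad\mathcal J(B)\le Cb\ell\le C\gamma\sqrt\tau\,\alpha\ell .
\end{equation}

\emph{The last call.} Expanding $M_0$ shows that $\tilde M=M_0+T_1MT_2$ equals $M+E$, where
\[
E=B_1\hat V^\top+\hat UB_2^\top T_2,\qquad E^\top=B_2\hat U^\top+\hat Q(\hat VB_1^\top-B_2\hat U^\top).
\]
Thus $\norm E\le2\norm B\le\gamma/4$ and $\gamma(\tilde M)\ge128g$. Fact~\ref{fact:pert}(a) gives
\begin{equation}\label{eq:tilde}
\norm{\tilde P_0-P_0}\le C\alpha\sqrt r .
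\end{equation}
The same formulas show that $\bar E=BF_1+\hat P_0F_2$ with $\norm{F_1}\le1$ and $\norm{F_2}\le2\norm B\le\gamma$. Let $W=\frac1{\sqrt2}\binom{\tilde U}{\tilde V}$ be the top $r$ eigenvectors of $\bar M+\bar E$. Their eigenvalues are at least $\lambda$. So Fact~\ref{fact:pert}(c), \eqref{eq:first} and \eqref{eq:noise} give
\[
\nr{P_0^\perp W}\le\mathcal J(\bar E)/\gamma\le\mathcal J(B)/\gamma+\mathcal J(\hat P_0)\le C\sqrt\tau\,\alpha\ell .
\]
Since $T=I-\hat P_0$, we have
\[
TW=P_0TW+P_0^\perp W-P_0^\perp\hat P_0W,\qquad\norm{TW}\le\norm{\tilde P_0-\hat P_0}\le C\alpha\sqrt\ell .
\]
Bounding the three terms separately,
\[
\nr{T\tilde P_0}=\sqrt2\,\nr{TW}\le C\sqrt\tau\,\alpha\ell\le\tfrac14\sqrt{\tau/\ell}.
\]
Hence Lemma~\ref{lem:core} applies to step 4. It is likely that the output is within $C\sqrt{n(\tau/\ell)\ell}/(\eps g)=O(\alpha)$ of $\tilde P$. By \eqref{eq:tilde}, the total error is $O(\alpha\sqrt r)$.
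\end{proof}

\section{Lower bound}\label{sec:lower}

We use a reconstruction argument, in the tradition of \cite{DiN03,HR13}. Each row hides $k$ bits in the position of a single entry of size about $k/\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor\min\{r,\log_2(n/\nu),\ln(1/\delta)\}\rfloor\ge1$. Let $p$ be the least multiple of $2^k$ with $p\ge kn/\nu$. Then $p\le2kn/\nu\le n/4$. Let $n_0\in[n/8,n/4]$ be a multiple of $p$. Set
\[
t=\Big\lfloor\frac k{64\eps}\Big\rfloor\ge\frac k{128\eps},\qquad a=t\sqrt{n_0/p}\ge\frac{\sqrt{\nu k}}{512\eps},\qquad\Gamma=\gamma+a,\qquad\sigma=\sqrt{\Gamma^2+a^2}.
\]

\emph{The instances.} Let $z_1,\dots,z_p$ list every point of $\{\pm1\}^k$ equally often. Let $V\in\R^{p\times k}$ have rows $z_j/\sqrt p$, so that $V^\top V=I$. Call $f:[n_0]\to[p]$ balanced if it takes every value equally often. For such $f$, let $E_f\in\R^{n_0\times p}$ have the entry $t$ at each position $(i,f(i))$ and zeros elsewhere. Then $E_f^\top E_f=a^2I$. Define
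\[
M_f=\begin{pmatrix}\Gamma VV^\top\\E_f\end{pmatrix}\oplus\sigma\Pi',
\]
padded with zeros to size $n\times n$. Here $\Pi'$ is a direct sum of $r-k$ copies of the projector onto the all-ones vector in dimension $\lfloor n/(2r)\rfloor$. Its entries are at most $4r/n\le\nu/n$.

The first block has Gram matrix $\Gamma^2VV^\top+a^2I$. So $M_f$ has $r$ singular values equal to $\sigma$, and the others are at most $a$. Hence $\gamma(M_f)\ge\gamma$. The leading right and left singular vectors of the first block are $V$ and $\sigma^{-1}\binom{\Gamma V}{E_fV}$. Since $t,\Gamma\le\sigma$, all their rows have squared norm at most $k/p\le\nu/n$. Hence $\nu(M_f)\le\nu$.

\emph{Decoding.} Let $\eta=a/(40\Gamma)=\Omega(\eta^*)$. Suppose that an algorithm has error at most $\eta$ with probability at least $0.99$ on every $M_f$. The projector $P$ has an $n_0\times p$ block $P_{21}=\Gamma E_fVV^\top/\sigma^2$. The $i$th row of
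\[
Z=\frac{\sigma^2\sqrt p}{\Gamma t}P_{21}V
\]
is $z_{f(i)}$. Form $\hat Z$ from $\hat P$ in the same way, and let $\hat z_i$ be the sign vector of its $i$th row. If $\norm{\hat P-P}\le\eta$, then $\sigma^2\le2\Gamma^2$ gives
\[
\nf{\hat Z-Z}^2\le\frac{k\eta^2\sigma^4n_0}{\Gamma^2a^2}\le\frac{kn_0}{400}.
\]
Write $z\approx z'$ if the Hamming distance is at most $k/4$. On this event $\hat z_i\approx z_{f(i)}$ for at least $99\%$ of the rows. So for a uniform balanced $f$ and an independent uniform $i$, we have $\Pr[\hat z_i\approx z_{f(i)}]\ge0.98$.

\emph{Privacy.} Let $j$ be another independent uniform row, and let $f'$ be $f$ with its values at $i$ and $j$ exchanged. The matrices $M_f$ and $M_{f'}$ are joined by at most $4t$ unit changes of single entries, and $4t\eps\le k/16$. The triple $(f',i,j)$ has the same law as $(f,i,j)$, and $f(i)=f'(j)$. So when the algorithm runs on $M_{f'}$, the vector $z_{f(i)}$ is uniform on the cube and independent of $\hat z_i$. By Hoeffding's inequality, $\hat z_i\approx z_{f(i)}$ then has probability at most $e^{-k/8}$. Group privacy gives
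\[
0.98\le e^{k/16}e^{-k/8}+\frac{k}{16\eps}e^{k/16}\delta\le e^{-1/16}+\frac{\delta^{3/8}}e<0.96 .
\]
Here we used $\delta/\eps\le\sqrt\delta$, $k/16\le e^{k/16-1}$, $e^k\le1/\delta$ and $\delta\le2^{-12}$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:adj}
The broader relation of \cite{dN25} allows every change $E$ with $\norm{EE^\top}_1\le1$. For $z\in\{\pm1\}^n$, consider the $2n\times n$ matrix $a\binom{\mathbf 1\mathbf 1^\top/n}{\operatorname{diag}(z)}$ with $r=1$. It has gap $(\sqrt2-1)a$, coherence $\nu=2$, and top left singular vector $(\mathbf 1,z)/\sqrt{2n}$. Any two of these matrices are joined by $\lceil2a\sqrt n\rceil$ such changes. Also, $e^{\Omega(n)}$ of them have projectors at pairwise distance $\Omega(1)$. For large $n$ and $a=c\sqrt n/\eps$, the packing argument of \cite{HT10} therefore forces error $\Omega(1)$ under pure privacy.
\end{remark}

\appendix
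\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}

In Steps 1--3, $Y$ is drawn from $q_A^\circ$. Let $J=2P_0-I$. This reflection is block diagonal and commutes with $A$, and $\psi^\circ$ is orthogonally invariant. Hence $JYJ$ has the same law as $Y$.

\paragraph{Step 1: accuracy without the caps.}
Let $D=Y-\E Y$. By Facts~\ref{fact:lc} and~\ref{fact:matrix}(b),
\begin{equation}\label{eq:conc}
\E\norm D\le Cs\sqrt n,\qquad\Pr\big[\norm D\ge Cs\sqrt n+su\big]\le e^{-u^2/4}.
\end{equation}
Put $Z=X^\circ(A+Y)_{11}$, so that $0\preceq Z\preceq I$. The gradient of $\log q_A^\circ$ has mean zero, which means that $\E Y=\E Z$. In particular $\norm{\E Y}\le1$.

If $\norm Y\le2$, then $X^\circ(A+Y)=\Pi(A+Y)$ by Lemma~\ref{lem:program}(b). Fact~\ref{fact:pert}(b,c) then gives
\begin{equation}\label{eq:dk}
\norm{\Pi(A+Y)-\Pi(A)}\le\tfrac1{31},\qquad\norm{P_0^\perp\Pi(A+Y)}\le\tfrac1{62}\norm{P^\perp Y}.
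\end{equation}
If $\norm Y>2$, then $\norm D>1$. So in both cases
\[
\norm{Z-P/2}\le\tfrac1{31}+\norm D,\qquad\norm{P^\perp Z}\le\tfrac1{62}\norm{P^\perp\E Y}+\norm D .
\]
Taking expectations gives $\norm{\E Y-P/2}\le\frac1{31}+Cs\sqrt n$ and $\norm{P^\perp\E Y}\le Cs\sqrt n$. By \eqref{eq:conc}, for every constant $C_1$ we can choose $C$ and $c$ so that the event
\[
\mathcal E=\big\{\norm{Y-P/2}\le\tfrac18,\ \norm{P^\perp Y}\le Cs\sqrt n\big\}
\]
fails with probability at most $e^{-C_1n}$ under $q_A^\circ$. On $\mathcal E$, the top $r$ eigenvalues of $Y$ are at least $3/8$ and the others are at most $1/8$. Hence on $\mathcal E$,
\[
\norm{\hat P-P}=\norm{P^\perp\hat P}\le\tfrac83\norm{P^\perp Y}\le Cs\sqrt n .
\]

\paragraph{Step 2: coordinates for nearby projectors.}
Let $\mathcal H\subseteq\R^d$ be the direct sum of $\R^n$ and the row space of $M$. It has dimension at most $2n$ and contains the ranges of $A$ and $Y$. Let $W_0\in\R^{d\times r}$ be the top eigenvectors of $A$, with $AW_0=W_0\Lambda$. Let $\mathcal S$ be the space of $d\times r$ matrices whose columns lie in $\mathcal H$ and are orthogonal to those of $W_0$. For $S\in\mathcal S$ with $\norm S\le1/2$, put
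\[
W_S=W_0(I-S^\top S)^{1/2}+S,\qquad\Pi_S=W_SW_S^\top .
\]
Then $\Pi_S$ is a rank-$r$ projector. In these coordinates the objective is exactly quadratic, however large $\norm A$ is:
\[
\ip{A,\Pi_S}=\Tr\Lambda-\norm S_A^2,\qquad\norm S_A^2:=\Tr(S^\top S\Lambda)-\Tr(S^\top AS)\ge64\nf S^2 .
\]

Expand $\Pi_S$ as a power series in $S$ and $S^\top$. In each degree $j\ge1$ there are at most two monomials, with coefficients of absolute value at most $1$. So the first derivative in direction $\Delta$ has Frobenius norm at most $2\sum_jj2^{1-j}\nf\Delta=8\nf\Delta$. The second has nuclear norm at most $2\sum_jj(j-1)2^{2-j}\nf\Delta^2=32\nf\Delta^2$. For $\norm Y\le2$, the function $f_Y(S)=\ip{A+Y,\Pi_S}$ therefore satisfies
\begin{equation}\label{eq:hess}
\norm\Delta_A^2\le-\nabla^2f_Y(S)[\Delta,\Delta]\le3\norm\Delta_A^2 .
\end{equation}

For such $Y$, the range of $\Pi(A+Y)$ lies in $\mathcal H$. By the polar decomposition, it has an orthonormal basis $W$ with $W_0^\top W\succeq0$. Thus $\Pi(A+Y)=\Pi_{S(Y)}$ for $S(Y)=W-W_0W_0^\top W$, and $\norm{S(Y)}\le1/31$ by \eqref{eq:dk}. The point $S(Y)$ is the unique maximizer of $f_Y$, and the gradient of $f_Y$ vanishes there.

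Let $\norm Y,\norm{Y'}\le2$ and $\Delta=S(Y)-S(Y')$. By \eqref{eq:hess},
\[
\norm\Delta_A^2\le\nabla f_Y(S(Y'))[\Delta]=\nabla(f_Y-f_{Y'})(S(Y'))[\Delta]\le8\nf{Y-Y'}\nf\Delta\le\nf{Y-Y'}\norm\Delta_A .
\]
So $Y\mapsto S(Y)$ is $1$-Lipschitz into the Euclidean space $(\mathcal S,\norm\cdot_A)$. Extend it to $\Sym_n$ by first clipping the eigenvalues of $Y$ to $[-2,2]$. The extension is still $1$-Lipschitz, by Fact~\ref{fact:pert}(d), and satisfies $S(JYJ)=JS(Y)$.

Multiplication by $P_0^\perp$ is an orthogonal projection of $(\mathcal S,\norm\cdot_A)$, and $P_0^\perp J=-P_0^\perp$. We conclude that $P_0^\perp S(Y)$ is a $1$-Lipschitz function of $Y$ with mean zero.

\paragraph{Step 3: the cost of the caps.}
Let $G$ be standard Gaussian in $(\mathcal S,\norm\cdot_A)$. Let $\ell_i\le1$ be the squared length of the projection of $Te_i$ onto $\mathcal H$. Then $\sum_i\ell_i\le2n$. Since $\norm\cdot_A\ge\nf\cdot$, the $i$th row of $TG$ has covariance at most $\ell_iI_r$. By Markov's inequality, its norm is at most $\sqrt{2r}$ with probability at least $1-\ell_i/2\ge2^{-\ell_i}$.

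By Fact~\ref{fact:matrix}(d), the set $\mathcal C=\{S\in\mathcal S:\nr{TS}\le\sqrt{2r}\}$ has Gaussian measure at least $4^{-n}$. Let $\theta$ be the expected $\norm\cdot_A$-distance from $G$ to $\mathcal C$. Gaussian concentration gives $4^{-n}\le e^{-\theta^2/2}$, so $\theta\le2\sqrt n$. Therefore the seminorm
\[
\mathcal N(S)=\min_{S'\in\mathcal S}\ \frac{\nr{T(S-S')}}{\sqrt{2r}}+\frac{\norm{S'}_A}{\sqrt n}
\]
satisfies $\E\mathcal N(G)\le3$. By Step 2 and Fact~\ref{fact:lc}, $\E\mathcal N(P_0^\perp S(Y))\le9s$.

By Markov's inequality and \eqref{eq:conc}, with probability at least $1/2$ we have $\norm Y\le2$ and there is $S'\in\mathcal S$ with
\[
\nr{T(P_0^\perp S(Y)-S')}\le36s\sqrt{2r}\le\sqrt\tau/4,\qquad\norm{S'}_A\le36s\sqrt n .
\]
Put $\tilde S=S(Y)-S'$. Then $\norm{\tilde S}\le1/2$, and
\[
W_{\tilde S}=P_0\big(W_0(I-\tilde S^\top\tilde S)^{1/2}+S(Y)\big)+\big(P_0^\perp S(Y)-S'\big).
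\]
So $\nr{TW_{\tilde S}}\le\frac{32}{31}\cdot\frac{\sqrt\tau}2+\frac{\sqrt\tau}4\le\sqrt\tau$, which means that $\Pi_{\tilde S}\in\mathcal K$. The function $R$ takes the same value on all rank-$r$ projectors. Hence \eqref{eq:hess} gives
\[
\psi^\circ(A+Y)-\psi(A+Y)\le f_Y(S(Y))-f_Y(\tilde S)\le\tfrac32\norm{S'}_A^2\le2000s^2n .
\]
It follows that the normalizing integral of $q_A$ is at least $\frac12e^{-2000n}$ times that of $q_A^\circ$. Since $\psi\le\psi^\circ$ everywhere,
\[
q_A\le2e^{2000n}q_A^\circ .
\]
Taking $C_1$ large in Step 1 makes $\mathcal E$ likely under $q_A$. This proves the first claim.

\paragraph{Step 4: the row bound.}
Suppose also that $s\sqrt{\log d}\le c\sqrt\tau$. Under $q_A^\circ$, Facts~\ref{fact:lc} and~\ref{fact:matrix}(a) give
\[
\E\nr{TP_0^\perp S(Y)}\le Cs\sqrt{r+\log d}\le\sqrt\tau/16 .
\]
So Step 3 works with $S'=0$ and gives $q_A\le2q_A^\circ$.

Let $\chi$ be the function that is $0$ on $(-\infty,1/8]$, is $1$ on $[3/8,\infty)$, and is linear in between. The map $F(Y)=P^\perp\chi(Y)U\in\R^{n\times r}$ is $4$-Lipschitz. It changes sign under $Y\mapsto JYJ$, so it has mean zero under $q_A^\circ$. The same two facts give
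\[
\E_{q_A}\nr{KF(Y)}\le2\,\E_{q_A^\circ}\nr{KF(Y)}\le C\norm K\,s\sqrt{r+\log d}.
\]
On $\mathcal E$ we have $\chi(Y)=\hat P=\hat U\hat U^\top$, and all singular values of $\hat U^\top U$ are at least $1/2$. Thus $\nr{KP^\perp\hat P}\le2\nr{KF(Y)}$ on $\mathcal E$, which proves the second claim. \qed

\subsection{Running time}\label{app:time}

The ellipsoid method computes $\psi$ and $X$ to accuracy $\xi$ in time polynomial in $d$, $\log(1/\xi)$ and the logarithms of the magnitudes of the parameters. The mode $Y^*$ of $q_A$ is the fixed point of the contraction $Y\mapsto X(A+Y)_{11}$, so it can be computed in the same sense.

The function $-\log q_A$ is $1/(2s^2)$-strongly convex and has a $1/s^2$-Lipschitz gradient. For such a target, the Metropolized random walk started from $N(Y^*,s^2I)$ reaches total variation distance $\zeta$ in $\mathrm{poly}(n,\log(1/\zeta))$ steps \cite{DCWY19}. Small errors in $Y^*$ and in the acceptance probabilities add only a small total variation error. So does a small error in $X$ in the Gaussian branch. Hence everything after Algorithm~\ref{alg:param} can be implemented within total variation distance $\zeta$, with polynomial dependence on $\log(1/\zeta)$.

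We absorb this error by the standard device of mixing with a uniform output. Condition on $g$ and $\tau$, and let $k=\lceil n\eps\hat\gamma\rceil$. Round the entries of the final projector to multiples of $1/k$. The result lies in a set $\Omega$ of at most $(2k+1)^{n^2}$ symmetric matrices. With probability $\beta=10^{-3}$, replace it by a uniform element of $\Omega$.

For the exact algorithm this is post-processing, and every outcome now has probability at least $\beta/|\Omega|$. Take $\zeta=\eps\beta/(2|\Omega|)$. Then the implementation changes each probability by a factor in $[1-\eps/2,1+\eps/2]$. This adds $O(\eps)$ to the privacy loss and at most doubles $\delta$. In particular it preserves $\delta=0$.

Finally, apply $\Pi$ to the rounded matrix. By Fact~\ref{fact:pert}(b), rounding adds error $O(n/k)=O(1/(\eps\gamma))$ on the event \eqref{eq:param}. This is within the bounds of Theorems~\ref{thm:main} and~\ref{thm:small}.

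\section{Background}\label{app:background}

\subsection{Differential privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(M)\in O]\le e^\eps\Pr[\mathcal A(M')\in O]+\delta$ for all adjacent $M,M'$ and all events $O$. We use the following standard facts \cite{DR14}.
\begin{itemize}
\item Privacy is preserved by post-processing, and the parameters add under adaptive composition.
\item For inputs $k$ steps apart, the inequality holds with parameters $(k\eps,ke^{k\eps}\delta)$.
\item Adding $\Lap(\Delta/\eps)$ to a real statistic of sensitivity $\Delta$ is $(\eps,0)$-DP.
\item Adding Gaussian noise of standard deviation $C\Delta\sqrt{\log(1/\delta)}/\eps$ to each coordinate of a statistic of Euclidean sensitivity $\Delta$ is $(\eps,\delta)$-DP.
\end{itemize}

\subsection{Matrix perturbation theory}

\begin{fact}\label{fact:pert}
Let $M$ have gap $\gamma>0$.
\begin{enumerate}
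\item[(a)] (Wedin.) If $\norm E<\gamma/2$, the projector $P_0'$ of $M+E$ satisfies
\[
\norm{P_0'-P_0}\le\frac{\max\{\norm{EQ},\norm{E^\top P}\}}{\gamma-\norm E}.
\]
\item[(b)] (Davis--Kahan.) If $A,B$ are symmetric and $\lambda_r(A)-\lambda_{r+1}(A)\ge\gamma'>2\norm B$, then $\norm{\Pi(A+B)-\Pi(A)}\le\norm B/(\gamma'-\norm B)$.
\item[(c)] Suppose that $(\bar M+B)W=W\Lambda$, where $W^\top W=I$, $\Lambda\succeq\lambda I$ and $\lambda>\sigma_{r+1}$. Put $K_u=e^{u(\bar M-\lambda I)}P_0^\perp$. Then $\norm{K_u}\le e^{-u(\lambda-\sigma_{r+1})}$ and
\[
P_0^\perp W=\int_0^\infty K_uBWe^{-u(\Lambda-\lambda I)}\,du .
\]
\item[(d)] An $a$-Lipschitz real function, applied to the eigenvalues of a symmetric matrix, gives a map that is $a$-Lipschitz in Frobenius norm.
\end{enumerate}
\end{fact}

For (a) and (b) see \cite{SS90}. In (c), the integrand is minus the derivative of $K_uWe^{-u(\Lambda-\lambda I)}$. Part (d) follows from $\nf{f(A)-f(B)}^2=\sum_{ij}(f(\lambda_i)-f(\lambda'_j))^2\ip{v_i,v'_j}^2$, where $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ are the eigenpairs of $A$ and $B$.

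\subsection{Concentration}

\begin{fact}\label{fact:lc}
Let $Y$ have density $e^{-\varphi}$ on a Euclidean space, where $\varphi(y)-\norm y^2/(4s^2)$ is convex. Let $F$ be a $1$-Lipschitz map into a Euclidean space, and let $G$ be standard Gaussian in that space. Then for every seminorm $\mathcal N$,
\[
\E\,\mathcal N(F(Y)-\E F(Y))\le3s\,\E\,\mathcal N(G).
\]
If $F$ is real valued, then $\Var F(Y)\le2s^2$ and $\Pr[F(Y)\ge\E F(Y)+su]\le e^{-u^2/4}$ for $u\ge0$.
\end{fact}

\begin{proof}
By Caffarelli's contraction theorem \cite{Caf00}, $F(Y)$ is distributed as $f(G_1)$, where $G_1$ is standard Gaussian and $f$ is $\sqrt2s$-Lipschitz. The last two claims are the Gaussian Poincar\'e and concentration inequalities. The Maurey--Pisier inequality \cite{Pis86} states that
\[
\E\,\mathcal N(f(G_1)-\E f(G_1))\le\tfrac\pi2\,\E\,\mathcal N(f'(G_1)G_2),
\]
where $G_2$ is an independent copy of $G_1$. Given $G_1$, the vector $f'(G_1)G_2$ is centered Gaussian with covariance at most $2s^2I$. By Jensen's inequality, the right side is at most $\frac\pi{\sqrt2}s\,\E\,\mathcal N(G)$.
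\end{proof}

\begin{fact}\label{fact:matrix}\leavevmode
\begin{enumerate}
\item[(a)] If $G$ has at most $d$ rows, each centered Gaussian with covariance at most $I_r$, then $\E\nr G\le C\sqrt{r+\log d}$ \cite{Ver18}.
\item[(b)] A standard Gaussian $G\in\Sym_n$ has $\E\norm G\le C\sqrt n$. For a standard Gaussian $G\in\R^{n\times r}$ and a fixed $D$, $\E\norm{DG}\le\nf D+\sqrt r\norm D$ \cite{Ver18}.
\item[(c)] If $N\in\R^{n\times m}$ has i.i.d.\ centered entries, then $\E\norm N\le C\sqrt{n+m}\,(\E N_{11}^4)^{1/4}$ \cite{Lat05}.
\item[(d)] For a centered Gaussian $G$ and origin-symmetric closed convex sets $\mathcal C_i$, $\Pr[G\in\bigcap_i\mathcal C_i]\ge\prod_i\Pr[G\in\mathcal C_i]$ \cite{Roy14}.
\end{enumerate}
\end{fact}

\end{document}
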